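\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\one}{\mathbf 1}

\title{A short proof of quantized distributed\\ Nash equilibrium seeking under DoS attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Feng, Ye, Xie and Xu on
quantized distributed Nash equilibrium (NE) seeking under Denial-of-Service
(DoS) attacks. The setting is a strongly monotone game with Lipschitz partial
gradients over a connected undirected graph, and the attacks obey the
frequency and duration bound $1/T+\Delta/\tau_D<1$. With the gains, zooming
factors and quantizer ranges of the original theorem, we show that saturation
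never occurs and that the actions converge to the NE. The first input of the
quantizer must be within range. This holds under the initialization of the
original work, and an example shows that it cannot be omitted. The proof is one
induction on a scalar inequality, obtained from a norm in which every
unattacked update contracts up to the quantization error.
\end{abstract}

\section{Introduction}

In distributed Nash equilibrium (NE) seeking, the cost of a player depends on
actions that the player cannot observe. The consensus-based method of Ye and Hu
\cite{ye} replaces these actions by estimates shared among neighbors, so its
behavior depends on the network that carries them.

A digital network carries finitely many bits per message. A standard remedy is
to quantize the difference between a signal and its last reconstruction on a
geometrically shrinking scale, as Li \emph{et al.} \cite{li} did for consensus.
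For NE seeking with finitely many bits and no attacks, see \cite{chen,ren}.
Magn\'usson \emph{et al.} \cite{mag} and Michelusi \emph{et al.} \cite{mic}
showed that quantizers of this kind preserve the linear convergence of general
contractive algorithms. Those results take the contraction as a hypothesis and
come with their own quantizer parameters.

A network can also be jammed. De Persis and Tesi \cite{dos} modeled
Denial-of-Service (DoS) attacks by their frequency and duration. For quantized
consensus, Ran \emph{et al.} \cite{ran} proposed to hold the protocol and its
scale during an attack. Feng, Ye, Xie and Xu \cite{feng} designed an NE seeking
controller with such a holding mode. Their main result
\cite[Theorem~1]{feng} gives explicit quantizer ranges that ensure
unsaturation and convergence. Its proof, the only one we know of, separates
four switching cases. A five-step argument bounds a scaled error vector by a
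sum of matrix powers, and a second five-step argument follows the quantizers
through an attack.

We prove the same theorem, for the same controller and ranges, by a shorter
route. The contributions are the following.
\begin{itemize}
\item We construct a norm $V$ of the errors such that
$V(k+1)\le\rho V(k)+\|w(k)\|$ at each unattacked step. Here $w$ is the
quantization disturbance and $\rho$ is exactly the threshold that \cite{feng}
imposes on the zooming factor. One induction then gives unsaturation and
convergence together, without the four cases or any matrix powers.
\item The proof covers every initial condition for which the first quantizer
input is within range, and hence every one for which the conclusion can hold.
It also avoids two steps of \cite{feng} that do not follow from the stated
assumptions (Remark~\ref{rem:compare}).
\end{itemize}
Several ingredients are known. The error coordinates, the form of the one-step
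estimates and the use of successful transmission instants come from
\cite{feng}. That holding freezes the errors was observed in \cite{ran}.
Induction against a shrinking scale is the method of \cite{li,mag}, and
weighted sums are standard Lyapunov functions for positive systems
\cite{rantzer}. What we add is the particular norm, and the treatment of the
first step, that make this method deliver the constants of \cite{feng}. No
result of these papers is used without proof.

Sections II and III recall the model and the controller. Section IV proves the
theorem, Section V gives an example on the initialization, and Section VI
concludes. The Appendix proves the two lemmas of Section IV and shows that
admissible gains exist.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced
matrix norm, $\|\cdot\|_\infty$ for the maximum norm, $\otimes$ for the
Kronecker product, and $\one$ for the all-ones vector in $\mathbb R^N$.

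\section{Framework}

\emph{Communication graph:} There are $N\ge2$ players on a connected undirected
graph with Laplacian $\mathcal L$ and weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$.

Player $i$ chooses $x_i\in\mathbb R$ to minimize $f_i(x)$, where
$x\in\mathbb R^N$ collects the actions. A profile $x^*$ is an NE if no player
can lower its cost by changing only its own action. Let
$P_i:=\partial f_i/\partial x_i$ and $P:=[P_1\cdots P_N]^T$.

\begin{assumption}\label{a1}
Each $f_i$ is $\mathcal C^2$, and each $P_i$ is globally $l_i$-Lipschitz. We
put $l:=\max_i l_i$.
\end{assumption}

\begin{assumption}\label{a2}
For some $\mu>0$ and all $x,z\in\mathbb R^N$,
$(x-z)^T(P(x)-P(z))\ge\mu\|x-z\|^2$.
\end{assumption}

By these assumptions, the slope of $P_i$ in the variable $x_i$ lies in
$[\mu,l]$. In particular, $\mu\le l$ and $f_i$ is convex in $x_i$, so the NEs
are the zeros of $P$. There is exactly one zero $x^*$, because
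$x\mapsto x-cP(x)$ is a contraction for small $c>0$.

\subsection{System description}

The index $k=0,1,\ldots$ stands for time $k\Delta$, where $\Delta>0$ is the
sampling period. The actions evolve by
\begin{equation}
x(k+1)=x(k)+u(k).
\end{equation}
A message that is not blocked arrives without error or delay.

\subsection{Time-constrained DoS}

The attacker blocks all links on pairwise disjoint intervals
$\{t_q\}\cup[t_q,t_q+\tau_q)$, with $t_q,\tau_q\ge0$. Let $n(\tau,t)$ be the
number of $t_q$ in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the length of the
attacked part of $[\tau,t]$. The following model is from \cite{dos}.

\begin{assumption}\label{a3}
For some $\eta\ge0$ and $\tau_D>0$, $n(\tau,t)\le\eta+(t-\tau)/\tau_D$
whenever $0\le\tau\le t$.
\end{assumption}

\begin{assumption}\label{a4}
For some $\kappa\ge0$ and $T>1$, $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$
whenever $0\le\tau\le t$.
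\end{assumption}

Let $\mathcal D$ be the set of attacked indices $k$, and let $m(k)$ count the
unattacked ones in $\{1,\ldots,k\}$. An interval of length $\tau$ contains at
most $1+\tau/\Delta$ sampling instants. Summing over the attacks gives the
known bound (cf.\ \cite[Lemma~1]{feng})
\begin{align}\label{count}
m(k)&\ge k-n(0,k\Delta)-|\Xi(0,k\Delta)|/\Delta\nonumber\\
&\ge(1-1/T-\Delta/\tau_D)k-\eta-\kappa/\Delta .
\end{align}

\subsection{Quantizer}

For a positive integer $R$, the map $Q_R$ rounds each entry of a vector to the
nearest element of $\{-R,\ldots,R\}$, breaking ties away from zero. An input
$z$ is \emph{within range} if $\|z\|_\infty\le(2R+1)/2$, and then
$\|z-Q_R(z)\|_\infty\le1/2$. Otherwise the quantizer is \emph{saturated}.

\subsection{Control objectives}

The quantizer inputs should be within range at all transmission attempts,
including blocked ones, and $x(k)$ should tend to $x^*$.

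\section{Quantized distributed NE seeking controller}

\subsection{Control architecture}

We state the controller of \cite{feng} in vector form. Player $i$ keeps an
estimate $y_i=[y_{i1}\cdots y_{iN}]^T$ of $x$, and $y\in\mathbb R^{N^2}$ stacks
these estimates. Let $p_i$ be the value of $P_i$ at $y_i$ with its $i$th entry
replaced by $x_i$, and let $p:=[p_1\cdots p_N]^T$. Define
\begin{align*}
A_0&:=\operatorname{diag}(a_{11},\ldots,a_{1N},a_{21},\ldots,a_{NN}),\\
S&:=\mathcal L\otimes I_N+A_0 .
\end{align*}
Let $\hat x,\hat y$ be the decoded values of $x,y$, and let $\delta,h>0$ be
gains. For $k\notin\mathcal D$,
\begin{equation}\label{update}
\begin{aligned}
u(k)&=-\delta p(k),\\
y(k+1)&=y(k)-hS\hat y(k)+hA_0(\one\otimes\hat x(k)).
\end{aligned}
\end{equation}
For $k\in\mathcal D$, $u(k)=0$ and $y(k+1)=y(k)$.

At each $k\ge1$ the quantizer inputs are
\[
z^x(k):=\frac{x(k)-\hat x(k-1)}{\theta(k-1)},\quad
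z^y(k):=\frac{y(k)-\hat y(k-1)}{\theta(k-1)},
\]
where $\theta$ is the scale. If $k\notin\mathcal D$, then
\begin{equation}\label{decode}
\begin{aligned}
\hat x(k)&=\hat x(k-1)+\theta(k-1)Q_{R_x}(z^x(k)),\\
\hat y(k)&=\hat y(k-1)+\theta(k-1)Q_{R_y}(z^y(k)),\\
\theta(k)&=\gamma_1\theta(k-1),
\end{aligned}
\end{equation}
with zooming factor $\gamma_1\in(0,1)$. If $k\in\mathcal D$, these three
variables keep their previous values. Initially $y(0)=\hat y(0)=0$,
$\hat x(0)=0$ and $\theta(0)=\theta_0>0$. Thus
$\theta(k)=\theta_0\gamma_1^{m(k)}$.

\subsection{Quantized system dynamics}

Put $H:=I-hS$ and $G:=I+hS$, and define
\begin{align*}
e^x&:=x-\hat x,&\bar y&:=y-\one\otimes x,\\
e^y&:=y-\hat y,&w&:=hSe^y-hA_0(\one\otimes e^x).
\end{align*}
Since $S(\one\otimes x)=A_0(\one\otimes x)$, the second line of \eqref{update}
reads $y(k+1)=y-hS\bar y+w$. Hence, for $k\notin\mathcal D$,
\begin{subequations}
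\begin{align}
\bar y(k+1)&=H\bar y+\delta\,\one\otimes p+w,\label{dy}\\
\theta(k)z^x(k+1)&=e^x-\delta p,\label{zx}\\
\theta(k)z^y(k+1)&=Ge^y-hA_0(\one\otimes e^x)-hS\bar y,\label{zy}
\end{align}
\end{subequations}
where the right-hand sides are evaluated at $k$.

An attack only pauses the controller. Let $k_0:=0$, and let $k_1<k_2<\cdots$ be
the positive integers outside $\mathcal D$. No update is made at an index
strictly between $k_r$ and $k_{r+1}$, so
\begin{equation}\label{pause}
x,\ y,\ z^x,\ z^y\ \text{ are constant on }\ k_r<k\le k_{r+1}.
\end{equation}

\section{Main results}

\subsection{A contracting norm}

Put $\varepsilon:=\delta l$ and
\[
\bar H:=\begin{bmatrix}a&N\varepsilon\\N\varepsilon&d\end{bmatrix},\qquad
\begin{aligned}
a&:=\|H\|+\sqrt N\varepsilon,\\
d&:=\sqrt{1-2\delta\mu+\varepsilon^2}.
\end{aligned}
\]
Let $\rho$ be the spectral radius of $\bar H$, which is also its norm and its
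largest eigenvalue. As in \cite{feng}, the parameters are chosen so that
\begin{equation}\label{design}
\rho<\gamma_1<1 .
\end{equation}
Appendix C shows that this is always possible.

We have $\rho>a$ and $(\rho-a)(\rho-d)=N^2\varepsilon^2$. Also $\mu\le l$ gives
$d\ge1-\delta\mu\ge1-\varepsilon$. Hence \eqref{design} implies $\rho-a<1$ and
$\rho-d<\varepsilon$, so the weight $\lambda:=\varepsilon/(\rho-a)$ satisfies
\begin{equation}\label{key}
\rho=a+\frac{\varepsilon}{\lambda}=d+N^2\varepsilon\lambda,
\qquad \varepsilon<\lambda<\frac1{N^2}.
\end{equation}

Write $X:=\|x-x^*\|$ and $Y:=\|\bar y\|$, and define
\begin{equation}
V:=\max\Big\{Y,\ \frac{X+\lambda Y}{\sqrt N+\lambda}\Big\}.
\end{equation}
Since $\sqrt N+\lambda\le N$ and $X+Y=(X+\lambda Y)+(1-\lambda)Y$,
\begin{equation}\label{compare}
Y\le V,\quad X\le NV,\quad X+Y\le(1+\sqrt N)V .
\end{equation}

\begin{assumption}\label{a5}
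Constants $C_{x_0}\ge\|x(0)\|_\infty$ and $C_{x^*}\ge\|x^*\|_\infty$ are given.
\end{assumption}

Put $B:=\sqrt N(C_{x_0}+C_{x^*})$ and $W:=hN(\|S\|+\|A_0\|)/(2\gamma_1)$, and
fix any
\begin{equation}\label{C}
C\ge\max\Big\{\frac{\sqrt{N^2C_{x_0}^2+B^2}}{\theta_0},\
\frac{W}{\gamma_1-\rho}\Big\}.
\end{equation}
The next two lemmas describe an unattacked step and the first step. They are
proved in Appendices A and B.

\begin{lemma}\label{step}
Under Assumptions \ref{a1}, \ref{a2} and condition \eqref{design}, every
$k\notin\mathcal D$ satisfies
\begin{align*}
V(k+1)&\le\rho V(k)+\|w(k)\|,\\
\|p(k)\|_\infty&\le(1+\sqrt N)\,l\,V(k).
\end{align*}
\end{lemma}

\begin{lemma}\label{first}
Under Assumptions \ref{a1}, \ref{a2}, \ref{a5} and conditions \eqref{design},
\eqref{C}, we have $y(1)=0$,
\[
\|x(1)\|_\infty\le d\|x(0)\|_\infty+\varepsilon B,\qquad
V(1)\le\rho C\theta_0 .
\]
\end{lemma}

\subsection{Unsaturation and convergence}

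\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a5} hold with $1/T+\Delta/\tau_D<1$. Let
\eqref{design} and \eqref{C} hold, and let
\begin{subequations}\label{ranges}
\begin{align}
\frac{2R_x+1}{2}&\ge\frac{N}{2\gamma_1}+(1+\sqrt N)\delta lC,\label{Rx}\\
\frac{2R_y+1}{2}&\ge\frac{N\|G\|}{2\gamma_1}
+\frac{hN\|A_0\|}{2\gamma_1}+h\|S\|C .
\end{align}
\end{subequations}
Suppose that $\|x(0)\|_\infty\le\theta_0/(2\gamma_1)$ or, more generally, that
the first input $z^x(1)$ is within range. Then:

i) Neither quantizer is saturated at any $k\ge1$.

ii) $x(k)\to x^*$. More precisely,
$\|x(k)-x^*\|\le NC\theta_0\gamma_1^{m(k)}$ for $k\ge1$, with $m(k)$ bounded
below by \eqref{count}.
\end{theorem}

\emph{Proof.} By \eqref{count}, $m(k)\to\infty$, so every $k_r$ exists. We show
by induction on $r\ge0$ that
\begin{equation}\label{ind}
\begin{gathered}
z^x(k_r+1)\text{ and }z^y(k_r+1)\text{ are within range},\\
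V(k_r+1)\le\gamma_1C\theta(k_r).
\end{gathered}
\end{equation}

\textbf{Step 1.} For $r=0$, Lemma \ref{first} gives $z^y(1)=0$ and the bound on
$V(1)$. If $\|x(0)\|_\infty\le\theta_0/(2\gamma_1)$, it also gives
$\|z^x(1)\|_\infty\le1/(2\gamma_1)+\varepsilon C$. So $z^x(1)$ is within range
under either hypothesis.

\textbf{Step 2.} Assume \eqref{ind} for $r$. Put $k:=k_{r+1}$ and
$\theta:=\theta(k)=\gamma_1\theta(k_r)$. By \eqref{pause}, $V(k)\le C\theta$
and the inputs at $k$ are within range. By \eqref{decode}, all entries of
$e^x(k)$ and $e^y(k)$ then have modulus at most $\theta/(2\gamma_1)$. So
$\one\otimes e^x(k)$ and $e^y(k)$ have norm at most $N\theta/(2\gamma_1)$, and
$\|w(k)\|\le W\theta$. Lemma \ref{step}, \eqref{C}, \eqref{zx} and \eqref{zy}
now give
\begin{align*}
V(k+1)&\le(\rho C+W)\theta\le\gamma_1C\theta,\\
\|z^x(k+1)\|_\infty&\le\frac1{2\gamma_1}+(1+\sqrt N)\delta lC,\\
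\|z^y(k+1)\|_\infty&\le\frac{N(\|G\|+h\|A_0\|)}{2\gamma_1}+h\|S\|C .
\end{align*}
In view of \eqref{ranges}, this is \eqref{ind} for $r+1$.

By \eqref{pause} and \eqref{ind}, at every $k\ge1$ both inputs are within range
and $V(k)\le C\theta(k)$. The first fact is i). The second, with $X\le NV$,
gives ii). \qedp

\begin{remark}\label{rem:strength}
Theorem \ref{main} contains the main theorem of \cite{feng}. Conditions
\eqref{design} and \eqref{ranges} are the same as there. The constant used
there is
\[
\max\Big\{\frac{\bar C_\gamma\sqrt{N^2C_{x_0}^2+B^2}}{\theta_0},\
\frac{C_\gamma W}{\gamma_1(1-\gamma)}\Big\},
\]
where $C_\gamma\ge1$ and $\gamma\in[\rho/\gamma_1,1)$ satisfy
$\|(\bar H/\gamma_1)^k\|\le C_\gamma\gamma^k$, and
$\bar C_\gamma=\max\{\gamma C_\gamma,1\}$. It obeys \eqref{C} because
$\gamma_1(1-\gamma)\le\gamma_1-\rho$.

The condition $\|x(0)\|_\infty\le\theta_0/(2\gamma_1)$ is not repeated in the
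statement of \cite[Theorem~1]{feng}. It is, however, the case $g=-1$ of the
hypothesis of \cite[Lemma~3]{feng}, on which that theorem rests, and
\cite[Algorithm~1]{feng} starts from $x(0)=0$. Our weaker condition on $z^x(1)$
is an instance of conclusion i), so it is necessary. Section V shows that it
does not follow from the other hypotheses.
\end{remark}

\begin{remark}\label{rem:compare}
Our proof avoids two steps of \cite[Appendix~B]{feng}. The first is the bound
$\|P(x)-P(x^*)\|\le l\|x-x^*\|$, which does not follow from Assumptions
\ref{a1} and \ref{a2}. For $f_i=x_i\sum_jx_j$ one has $x^*=0$ and
$l=\sqrt{N+3}$, but $P(\one)=(N+1)\one$. We use the valid constant
$\sqrt N\,l$. The second is the claim that the scale still equals $\theta_0$ at
the first success after an initial attack, whereas \eqref{decode} gives
$\gamma_1\theta_0$. Lemmas \ref{step} and \ref{first} show that neither point
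forces a change in the constants of the theorem.
\end{remark}

\section{Example}

We show that some condition on the initialization is needed. Take $N=2$,
$a_{12}=1$, $h=2/5$, $f_i=x_i^2/2$ and no attacks. Then $\mu=l=1$, $x^*=0$ and
$\|H\|<1$. As $\delta\to0$ we have $\rho=1-\delta+O(\delta^2)$, so
$\gamma_1=1-\delta/2$ satisfies \eqref{design} for small $\delta$.

Let $\theta_0=1$, $x(0)=\one/\delta$, $C_{x_0}=1/\delta$ and $C_{x^*}=0$. Take
equality in \eqref{C}, which gives the constant of \cite{feng} for
$C_\gamma=1$ and $\gamma=\rho/\gamma_1$. Then $C=O(1/\delta)$, so one fixed
$R_x$ satisfies \eqref{Rx} for all small $\delta$. Yet
$\|z^x(1)\|_\infty=(1-\delta)/\delta\to\infty$, so the first transmission
saturates for small $\delta$.

\section{Conclusions and future research}

With a norm fitted to $\bar H$, the unsaturation and convergence theorem of
\cite{feng} follows from one induction, with unchanged quantizer ranges,
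whenever the first input is within range. The argument relies on
\eqref{pause}, and therefore on all links being blocked together. Attacks on
individual links are a natural next problem.

\appendices

\section{Proof of Lemma \ref{step}}

Unmarked quantities are evaluated at $k$, and a superscript $+$ means $k+1$.
Assumption \ref{a1} and $P(x^*)=0$ give
\[
|p_i-P_i(x)|\le l\|y_i-x\|,\qquad |P_i(x)|\le lX .
\]
Thus $\|p\|_\infty\le l(X+Y)$, and \eqref{compare} yields the second claim. We
also get $\|p-P(x)\|\le lY$ and $\|P(x)\|\le\sqrt N\,lX$. By Assumption
\ref{a2} and $d\ge1-\varepsilon\ge1/2$,
\begin{align*}
\|x-x^*-\delta P(x)\|^2&\le(1-2\delta\mu+N\varepsilon^2)X^2\\
&\le(d+N\varepsilon^2)^2X^2 .
\end{align*}
Applying these bounds to $x^+=x-\delta p$ and \eqref{dy} gives
\[
X^+\le(d+N\varepsilon^2)X+\varepsilon Y,\quad
Y^+\le aY+N\varepsilon X+\|w\| .
\]
By \eqref{key}, we have $a+N^2\varepsilon\le\rho$,
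$\varepsilon+\lambda a=\lambda\rho$, and
$d+N\varepsilon^2+N\varepsilon\lambda\le d+2N\varepsilon\lambda\le\rho$.
Together with $Y\le V$ and $X\le NV$, these give
\[
Y^+\le\rho V+\|w\|,\quad
X^++\lambda Y^+\le\rho(X+\lambda Y)+\lambda\|w\| .
\]
Divide the second inequality by $\sqrt N+\lambda$ and take the maximum. \qedp

\section{Proof of Lemma \ref{first}}

Since $y(0)$, $\hat y(0)$ and $\hat x(0)$ vanish, $y(1)=0$.

If $0\in\mathcal D$, then $x(1)=x(0)$, and the bound on $x(1)$ follows from
$1\le d+\varepsilon$ and $\|x(0)\|_\infty\le B$. Otherwise $x_i(1)$ is the
image of $x_i(0)$ under $\xi\mapsto\xi-\delta P_i(0,\ldots,\xi,\ldots,0)$, with
$\xi$ in position $i$. This map has slope in
$[1-\varepsilon,1-\delta\mu]\subseteq[0,d]$, and its value at $0$ has modulus
at most $\varepsilon\|x^*\|\le\varepsilon B$. The bound follows again.

Now $\bar y(1)=-\one\otimes x(1)$, so $\|\bar H\|=\rho$ and \eqref{C} give
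\begin{align*}
Y(1)&\le N\varepsilon B+dNC_{x_0}\\
&\le\big\|\bar H\,[B\ \ NC_{x_0}]^T\big\|\le\rho C\theta_0 .
\end{align*}
By \eqref{key},
$\rho-\varepsilon\ge1-2\varepsilon+4\varepsilon^2\ge3/4>1/\sqrt N$. Therefore
\[
\frac{X(1)}{\sqrt N}\le\|x(1)\|_\infty+C_{x^*}
\le\Big(\frac1{\sqrt N}+\varepsilon\Big)B\le\rho C\theta_0 .
\]
Since $V\le\max\{Y,X/\sqrt N\}$, the lemma follows. \qedp

\section{Existence of admissible gains}

This appendix is not needed for Theorem \ref{main}. It shows that
\eqref{design} can be met. As in \cite{feng}, take $h>0$ such that every
diagonal entry of $hS$ is less than $1$. For $v=(v_{ij})\in\mathbb R^{N^2}$,
\[
v^TSv=\tfrac12\sum_{i,i',j}a_{ii'}(v_{ij}-v_{i'j})^2+\sum_{i,j}a_{ij}v_{ij}^2 .
\]
This is positive for $v\ne0$ because the graph is connected. With Gershgorin's
theorem, the eigenvalues of $hS$ lie in $(0,2)$, so $g:=1-\|H\|>0$.

Let $0<\delta\le g\mu/(2N^2l^2)$. Then $1-a=g-\sqrt N\varepsilon>0$ and
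$g\delta\mu\ge2N^2\varepsilon^2$. Since $1-d\ge\delta\mu-\varepsilon^2/2$ and
$\delta\mu\le\varepsilon$,
\[
(1-a)(1-d)\ge g\delta\mu-(\sqrt N+\tfrac12)\varepsilon^2>N^2\varepsilon^2 .
\]
Hence $I-\bar H$ is positive definite, and $\rho<1$. \qedp

\end{document}
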